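# Uncapacitated Euclidean Hub Location: Exact Order of the Largest Gain from the Clique Facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncapacitated multiple allocation hub location problem with $n$ points is studied, assuming only that the costs between hubs satisfy the triangle inequality. Marín (2005) strengthened its four-index formulation with clique facets, based on the fact that the routes leaving an origin, and those reaching a destination, can be taken to form trees. It is shown that the largest factor by which these facets raise the standard four-index linear bound, over instances with any number of potential hubs, is $\Theta(n^{2/3})$. The largest factor for the origin facets alone, or the destination facets alone, is $\Theta(\sqrt n)$. So is the largest factor gained by adding one of these groups to the other.

The extremal instances have asymmetric costs and exponentially many hubs, but polynomially many hubs suffice for a factor $n^{2/3-\varepsilon}$. The same exact orders hold for Euclidean distances in unrestricted dimension and any discount factor in $(0,1)$, provided that the transportation cost with all hubs open is subtracted from every bound.

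**Key words:** Clique facets, Hub location, Linear relaxation, Worst-case analysis.

## 0. Introduction

In a hub network, the product sent between two points is routed through one or two transshipment facilities, each of which has an opening cost. Exact methods for choosing these facilities depend on the quality of a linear relaxation.

The four-index formulation of Campbell (1994) was tightened by Skorin-Kapov et al. (1996), and later by Hamacher et al. (2004) and Marín et al. (2006). The resulting relaxation, called (H) below, is still the reference bound, see Fernández and Zerega (2025). Its constraints deal with one origin–destination pair at a time. Marín (2005) took a different step. He observed that optimal routes with a common origin, or a common destination, can be taken to form a tree. He then discarded the solutions without this property and studied the clique facets of the remaining set packing polytope. The effect of these facets was assessed computationally.

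In this paper it is asked by how much they can raise the bound. Worst-case comparisons of this kind were made by Goemans (1995) for the traveling salesman problem. The orders of the largest ratios, for $n$ points, an unrestricted number of hubs and possibly asymmetric costs, turn out to be the following.

| Starting relaxation | Inequalities added | Largest ratio |
|---|---|---|
| (H) | origin cliques, or destination cliques | $\Theta(n^{1/2})$ |
| (H) and one of these groups | the other group | $\Theta(n^{1/2})$ |
| (H) | both groups | $\Theta(n^{2/3})$ |

Thus the two groups together can be polynomially stronger than the better of them, yet their largest joint gain is well below the product of the separate ones. Moreover, the two families of facets which contain a location variable always come within a factor $O(\log n)$ of the bound given by all the cliques.

The closest earlier results concern problems with a single source. Gendron et al. (2017) compared formulations of two-level facility location with single assignment. For the directed Steiner tree problem with $k$ terminals, Zosin and Khuller (2002) showed that the flow relaxation has gap $\Omega(\sqrt k)$, and Li and Laekhanukit (2022) obtained a polynomial gap in graphs of polynomial size. Stronger relaxations reduce the gap to $O(\log k)$ in graphs with a bounded number of layers (Friggstad et al., 2014; Pashkovich et al., 2026). The lower bound in the first row of the table is a variant of the example of Zosin and Khuller, and our other instances build on it. The exponent $2/3$ comes from requiring one fractional routing to respect the trees of the origins and those of the destinations simultaneously. This has no counterpart with a single source and, to our knowledge, has not been studied.

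The relaxations are defined in Section 1. In Section 2, the clique inequalities are reduced to two conditions on the load of each hub. The upper bounds are proved in Section 3 and the matching instances are built in Section 4. Section 5 deals with Euclidean distances, and some conclusions close the paper.

## 1. Details of the Model

Let $N=\{1,\dots,n\}$, $n\ge3$, be the set of points and $M$ the set of $q$ potential hubs. The data are demands $W_{ij}$, fixed costs $F_k$, and unit costs $b_{ik}$, $c_{km}$, $d_{mj}$, all non-negative. It is assumed that $c_{kk}=0$ and $c_{km}\le c_{k\ell}+c_{\ell m}$.

A *route* $(k,m)$ has *first hub* $k$ and *second hub* $m$, possibly equal. Its unit cost for the pair $(i,j)$ is $C_{ijkm}=b_{ik}+c_{km}+d_{mj}$. Reversing all the arcs interchanges origins with destinations and first hubs with second hubs. This is what "by symmetry" will mean.

### 1.1. THE FOUR-INDEX RELAXATION

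The standard relaxation is

$$\text{(H)}\qquad \min\ \sum_k F_ky_k+\sum_{i,j,k,m}W_{ij}C_{ijkm}x_{ijkm}\tag{1}$$

$$\text{s.t.}\quad \sum_{k,m}x_{ijkm}=1\qquad\forall i,j,\tag{2}$$

$$\sum_m x_{ijam}+\sum_{k\ne a}x_{ijka}\le y_a\qquad\forall i,j,a,\tag{3}$$

with $x\ge0$ and $0\le y\le1$.

The optimal value of a relaxation (R) is denoted by $v(\mathrm R)$. No solution can avoid the cost $v_0=\sum_{i,j}W_{ij}\min_{k,m}C_{ijkm}$, so the *net bound* $u(\mathrm R)=v(\mathrm R)-v_0$ is also considered. It is the optimal value obtained when $C_{ijkm}$ is replaced by

$$E_{ijkm}=C_{ijkm}-\min_{k',m'}C_{ijk'm'}\ge0 .$$

For $\gamma\ge1$, the inequality $u(\mathrm R')\le\gamma u(\mathrm R)$ implies $v(\mathrm R')\le\gamma v(\mathrm R)$.

### 1.2. THE CLIQUE INEQUALITIES

The variables $x_{ijkm}$ are regarded as nodes, and those with the same pair $(i,j)$ form a *box*. In the intersection graph of Marín (2005), two different nodes $x_{ijkm}$ and $x_{i'j'k'm'}$ are adjacent when one of the following holds:

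- (A1) they lie in the same box;
- (A2) $i=i'$, $k\ne k'$, and either $m=m'$, $m=k'$ or $m'=k$;
- (A3) $j=j'$, $m\ne m'$, and either $k=k'$, $k=m'$ or $k'=m$.

Here a *clique* is any set $Q$ of pairwise adjacent nodes, maximal or not, and $x(Q)$ is the sum of its variables. A clique *passes through* $a$ if all its routes visit hub $a$. The clique inequalities are

$$x(Q)\le1,\qquad\text{and}\qquad x(Q)\le y_a\ \text{ if $Q$ passes through $a$}.$$

They preserve the integer optimum by the following result of Marín (2005, Section 2), whose proof is included for completeness.

LEMMA 1. *For every nonempty $S\subseteq M$, a cheapest route with hubs in $S$ can be chosen for each pair so that no two chosen nodes are adjacent.*

*Proof.* Add $\varepsilon(1+\xi_{km})$ to $c_{km}$ for $k\ne m$, and $\varepsilon\xi'_{ik}$ to $b_{ik}$, with $\varepsilon>0$ small and generic $\xi,\xi'$ in $[0,1]$. The triangle inequality is preserved. Each pair now has a unique cheapest route in $S$, which is also cheapest for the original costs.

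Suppose that two of these nodes satisfy (A2). If $m=m'$, each of $b_{ik}+c_{km}$ and $b_{ik'}+c_{k'm}$ is smaller than the other, which is absurd. If $m'=k$, then $b_{ik'}+c_{k'k}<b_{ik}$, so $(k',m)$ is cheaper than $(k,m)$ for $(i,j)$, a contradiction. The case $m=k'$ is analogous, and (A3) is excluded by symmetry. □

A clique whose nodes have a common origin is an *origin clique*, and *destination cliques* are defined likewise. The facets containing a location variable, numbered (19) and (20) by Marín, are

$$\sum_m x_{ij(a)am}+\sum_{k\ne a}x_{ij(k)ka}\le y_a,\tag{4}$$

$$\sum_k x_{i(a)jka}+\sum_{m\ne a}x_{i(m)jam}\le y_a,\tag{5}$$

for arbitrary maps $j(\cdot),i(\cdot):M\to N$. They come from origin cliques and destination cliques, respectively.

Four relaxations are obtained by adding inequalities to (H):

- (OR), with the inequalities of all the origin cliques;
- (DE), with those of all the destination cliques;
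- (Y), with (4) and (5);
- (CL), with all the clique inequalities.

## 2. Cliques and Hub Loads

Call any non-negative array $x$ a *flow*. Four *loads* are associated with each hub $a$:

$$f_a(x)=\max_{i,j}\sum_m x_{ijam},\qquad s_a(x)=\max_{i,j}\sum_k x_{ijka},$$

$$I_a(x)=\max_i\sum_k\max_j x_{ijka},\qquad J_a(x)=\max_j\sum_m\max_i x_{ijam}.$$

The loads are monotone, positively homogeneous and subadditive in $x$, and they satisfy $s\le I$ and $f\le J$. (Inequalities without a subscript hold for every hub.) Constraints (3) imply $f,s\le y$. Constraints (4) imply $I\le y$, and constraints (5) imply $J\le y$.

LEMMA 2. *(a) Every clique is an origin clique or a destination clique. Adjacent nodes in different boxes have a hub in common.*

*(b) If an origin clique $Q$ passes through $a$, then $x(Q)\le f_a(x)+I_a(x)$ for every flow $x$.*

*(c) If $x\ge0$ satisfies (2) and $f(x)+I(x)\le y\le1/4$, then $(x,y)$ is feasible for (OR).*

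*The symmetric statements hold for destination cliques and (DE), with $s+J$ instead of $f+I$.*

*Proof.* (a) Adjacent nodes share their origin or their destination. If $Q$ meets boxes $(i,j)$ and $(i,j')$ with $j\ne j'$, every node of $Q$ must therefore have origin $i$. Otherwise all its nodes have the same destination. The second claim is clear from (A2) and (A3).

(b) By (A2), nodes of $Q$ with the same first hub lie in the same box. Hence those with first hub $a$ add up to at most $f_a(x)$. The others have routes $(k,a)$, with at most one node for each $k$, and add up to at most $I_a(x)$.

(c) The inequalities $x(Q)\le y_a$, which include (3), follow from (b). If $Q$ lies in one box, $x(Q)\le1$ follows from (2). Otherwise take two nodes of $Q$ in different boxes. By (a), every node of $Q$ shares a hub with one of them. So $Q$ is covered by at most four cliques, each passing through a hub, and $x(Q)\le1$. □

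A flow $\hat x$ is a *rerouting* of $x$ if it visits only hubs visited by $x$ and, in every box, it has the same total as $x$ and no greater value of $\sum_{k,m}C_{ijkm}x_{ijkm}$.

The restriction $y\le1/4$ in Lemma 2 is removed next. The heavily used hubs are opened, and the pairs which depend on them are treated by the filtering of Lin and Vitter (1992) and the usual randomized rounding for covering problems.

PROPOSITION 3. *Let $(x,y)$ be feasible for (H) with net cost $z$, and let $\gamma\ge1$. Suppose that every flow $\tilde x\le x$ has a rerouting $\hat x$ with*

$$f(\hat x)+I(\hat x)\le\gamma y\qquad\text{and}\qquad s(\hat x)+J(\hat x)\le\gamma y.\tag{6}$$

*Then $u(\mathrm{CL})\le(8\gamma+32\ln(2n^2))\,z$. If only the first inequality in (6) is assumed, the same bound holds for $u(\mathrm{OR})$.*

*Proof.* Put $\rho=2\gamma+8\ln(2n^2)$, $L=\{a:\rho y_a\ge1/4\}$ and $e_{ij}=\sum_{k,m}E_{ijkm}x_{ijkm}$. A pair is *light* if its routes avoiding $L$ carry flow at least $1/2$, and *heavy* otherwise.

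Let $\tilde x$ be the restriction of $x$ to the light pairs and the routes avoiding $L$. Reroute it as in (6), and scale the box of each light pair to total 1. The resulting flow $x^\ell$ avoids $L$, satisfies (6) with $2\gamma$ in place of $\gamma$, and has net unit cost at most $2e_{ij}$ for each light pair.

For a heavy pair, call a route *good* if it meets $L$ and $E_{ijkm}\le4e_{ij}$. By Markov's inequality, the good routes carry flow at least $1/4$. Form a random set $S\supseteq L$ by including each $a\notin L$ independently with probability $4\ln(2n^2)y_a<1$.

Suppose that no good route of the pair lies in $L$. Then each of them visits exactly one hub outside $L$, and by (3) the $y$-values of these hubs add up to at least $1/4$. They are all missed with probability at most $1/(2n^2)$. Therefore, with probability at least $1/2$, every heavy pair has a good route in $S$. Condition on this event, so that $\Pr(a\in S)\le8\ln(2n^2)y_a$ for $a\notin L$.

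Route the heavy pairs in $S$ as in Lemma 1, and let $x^h$ be the expected incidence vector. Its net unit costs are at most $4e_{ij}$. Every clique satisfies $x^h(Q)\le1$, and also $x^h(Q)\le\Pr(a\in S)$ if it passes through $a$.

Define $x'=x^\ell+x^h$, $y'_a=1$ for $a\in L$, and $y'_a=\rho y_a$ for $a\notin L$. Then (2) holds and $y'\le4\rho y$, so the net cost is at most $4\rho z$. By Lemma 2(a) and (b), a clique passing through $a\notin L$ satisfies

$$x'(Q)\le2\gamma y_a+8\ln(2n^2)y_a=y'_a<1/4.\tag{7}$$

It remains to prove $x'(Q)\le1$ for every clique, which also settles the hubs in $L$. Delete from $Q$ the nodes of value zero. The claim is clear if $Q$ lies in one box or involves only heavy pairs. Otherwise $Q$ contains a node $\nu$ of a light pair and a node $\nu'$ in another box. The nodes outside the box of $\nu$ share a hub with $\nu$, and those inside it share a hub with $\nu'$. None of these shared hubs is in $L$, because light pairs avoid $L$. Hence $Q$ is covered by at most four cliques to which (7) applies, and $x'(Q)\le1$.

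For origin cliques, only the first inequality in (6) has been used. □

## 3. Rerouting the Flow

The load $I_m$ is large when an origin reaches $m$ through different first hubs for different destinations. It can be lowered by making the destinations copy each other's first hubs, at the price of overloading those hubs. The next result quantifies this exchange.

PROPOSITION 4. *Let $\beta,B>0$, and let $x$ be a flow with $s(x)\le\beta y$. Then $x$ has a rerouting $x^0+x^1$ such that*

$$x^0\le x,\qquad I(x^0)\le By,\qquad I(x^1)\le\beta y,$$

$$f(x^1)\le\frac{\beta n}{B}f(x),\qquad J(x^1)\le\frac{\beta n}{B}J(x).$$

*The symmetric statement, with $f$ and $s$ interchanged and $I$ and $J$ interchanged, also holds.*

*Proof.* Fix $i$ and $m$, and sort the entries $x_{ijkm}$, $(j,k)\in N\times M$, by non-decreasing $b_{ik}+c_{km}$. Let $x^0$ keep the first $By_m$ units of flow in this order, splitting an entry if necessary. If there is no more than this amount, $x^0$ keeps everything, and the corresponding entries of $x^1$ are zero. Otherwise $y_m>0$, and we put

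$$r_j=\sum_k\left(x_{ijkm}-x^0_{ijkm}\right)\le\beta y_m,\qquad x^1_{ijkm}=\frac{r_j}{By_m}\sum_{j'}x^0_{ij'km}.$$

Then $\sum_kx^1_{ijkm}=r_j$. The displaced flow keeps its second hub $m$, and reaches it through first hubs which are no more expensive than those it has left. So $x^0+x^1$ is a rerouting. In all cases,

$$\sum_{j,k}x^0_{ijkm}\le By_m\qquad\text{and}\qquad x^1_{ijkm}\le\frac\beta B\sum_{j'}x^0_{ij'km}.\tag{8}$$

The first inequality gives $I(x^0)\le By$. The right hand side of the second does not depend on $j$, and summing it over $k$ gives $I(x^1)\le\beta y$. Finally,

$$\sum_m\max_ix^1_{ijkm}\le\frac\beta B\sum_{j'}\sum_m\max_ix_{ij'km}\le\frac{\beta n}BJ_k(x).$$

The same computation with $i$ fixed gives the bound on $f(x^1)$. □

The last bound in Proposition 4 is the essential one. A repair made for the origins damages the destination loads only by a controlled factor, so repairs on the two sides can be alternated.

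THEOREM 5. *There is an absolute constant $K$ such that every instance satisfies*

*(a) $u(\mathrm{CL})\le Kn^{2/3}\,u(\mathrm H)$;*

*(b) $\max\{u(\mathrm{OR}),u(\mathrm{DE})\}\le K\sqrt n\;u(\mathrm H)$;*

*(c) $u(\mathrm{CL})\le K\sqrt n\,\min\{u(\mathrm{OR}),u(\mathrm{DE})\}$;*

*(d) $u(\mathrm{CL})\le K\ln n\;u(\mathrm Y)$.*

*The same inequalities hold with $v$ in place of $u$.*

*Proof.* In each case, take an optimal solution of the weaker relaxation. Let $y$ be its location vector, and let $x$ be any flow below its routing, so that $f(x),s(x)\le y$. It suffices to verify (6) with a suitable $\gamma$ and apply Proposition 3.

(a) Let $h=n^{1/3}$. Proposition 4 is applied four times, always with $B=h^2$, so that $n/B=h$. Loads are written as multiples of $y$.

1. Apply it to $x$ with $\beta=1$. The part $x^0$ has $I\le h^2$ and $f,s\le1$. The part $x^1$ has $I\le1$ and $f\le h$.
2. Apply its symmetric form to $x^1$ with $\beta=h$. The part $x^{10}$ has $I\le1$ and $J\le h^2$. The part $x^{11}$ has $I\le h^2$ and $J\le h$.
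3. Apply its symmetric form to $x^0$ with $\beta=1$. The part $x^{00}$ has $I,J\le h^2$. The part $x^{01}$ has $J\le1$ and $s\le h$.
4. Apply it to $x^{01}$ with $\beta=h$. The part $x^{010}$ has $I\le h^2$ and $J\le1$. The part $x^{011}$ has $I\le h$ and $J\le h^2$.

The sum $x^{10}+x^{11}+x^{00}+x^{010}+x^{011}$ is a rerouting of $x$ with $I,J\le5h^2$. Since $f\le J$ and $s\le I$, (6) holds with $\gamma=10n^{2/3}$.

(b) Apply Proposition 4 once, with $\beta=1$ and $B=\sqrt n$. The rerouting has $I,f\le(1+\sqrt n)y$, so the first inequality in (6) holds with $\gamma=2+2\sqrt n$. The bound for (DE) follows by symmetry.

(c) Starting from (DE), we also have $J(x)\le y$. The rerouting in (b) then has $I,J\le(1+\sqrt n)y$, so both inequalities in (6) hold with the same $\gamma$. The other case is symmetric.

(d) Starting from (Y), we have $I(x),J(x)\le y$. Take $\hat x=x$ and $\gamma=2$. □

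## 4. Extremal Instances

### 4.1. THE CONSTRUCTION

Let $t_1,\dots,t_n$ be subsets of size $w$ of a finite set $U$, any two of which share at most $\lambda<w$ elements. For $S\subseteq U$, define

$$A(S)=\{i\in N:\ |t_i\setminus S|\le\lambda\}.$$

The main case is that of *singletons*: $U=N$, $t_i=\{i\}$, $\lambda=0$, where $A(S)=S$.

There are two layers of hubs, $(S,T,1)$ and $(S,T,2)$, for all $S,T\subseteq U$. The two sets of a hub $a$ are denoted by $S_a$ and $T_a$. All demands are 1. Let $b_{ik}=0$ if $k$ is in layer 1 and $t_i\subseteq S_k$, and let $d_{mj}=0$ if $m$ is in layer 2 and $t_j\subseteq T_m$. All the other costs $b$ and $d$ are 1. For a parameter $g\ge1$, the fixed costs are

$$F_{(S,T,1)}=g\,|A(T)|,\qquad F_{(S,T,2)}=gn+|A(S)|\,|A(T)|.$$

The costs $c$ will be chosen with the following property.

(P) If $k$ is in layer 1, $m$ is in layer 2 and $c_{km}<1$, then at most $g$ destinations $j\notin A(T_k)$ have $d_{mj}=0$, and at most $g$ origins $i\notin A(S_m)$ have $b_{ik}=0$.

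LEMMA 6. *If (P) holds, then $v(\mathrm Y)=v(\mathrm{CL})=n^2$, and this is also the integer optimum.*

*Proof.* Let $(x,y)$ be feasible for (Y). Call a node *cheap* if $C_{ijkm}<1$. In that case $k$ is in layer 1, $m$ is in layer 2, and $b_{ik}=d_{mj}=0$. The cheap nodes fall into three classes.

1. $j\notin A(T_k)$. By (P), for fixed $i$ and $m$ these nodes carry at most $g\sum_k\max_jx_{ijkm}\le gy_m$. Hence at most $gn\,y_m$ units of this class use hub $m$.
2. $j\in A(T_k)$ and $i\notin A(S_m)$. By (P), for fixed $j$ and $k$ these nodes carry at most $g\sum_m\max_ix_{ijkm}\le gy_k$. Hence at most $g|A(T_k)|\,y_k$ units of this class use hub $k$.
3. $j\in A(T_k)$ and $i\in A(S_m)$. Since $d_{mj}=0$, also $j\in A(T_m)$. By (3), at most $|A(S_m)||A(T_m)|\,y_m$ units of this class use hub $m$.

Thus the cheap nodes carry at most $\sum_aF_ay_a$ units. Each remaining unit costs at least 1, and there are $n^2$ units in all, so $v(\mathrm Y)\ge n^2$.

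Conversely, hub $(U,\emptyset,1)$ has fixed cost zero and serves every pair at cost 1. This gives an integer solution of (CL) of value $n^2$. □

A good solution of (H) is now described. Given real numbers $p,r\in[1,n]$, let $S$ and $T$ be independent random subsets of $U$, which contain each element independently with probabilities $r^{-1/w}$ and $p^{-1/w}$, respectively. Let $\mu$ be the distribution of $(S,T)$, and write $\mu_a=\mu(S_a,T_a)$. In the flow $x^*$, pair $(i,j)$ follows the random route

$$(S\cup t_i,\,T,\,1)\ \longrightarrow\ (S,\,T\cup t_j,\,2).\tag{9}$$

For $S_0\supseteq t_i$ we have $\Pr(S\cup t_i=S_0)=r\Pr(S=S_0)$, and similarly for $T$. So (3) holds with $y_a=\min\{1,r\mu_a\}$ in layer 1 and $y_a=\min\{1,p\mu_a\}$ in layer 2.

A union bound over the subsets of $t_i$ of size $w-\lambda$ gives

$$\mathbb E|A(S)|\le\frac{\theta n}r,\qquad\mathbb E|A(T)|\le\frac{\theta n}p,\qquad\text{where }\theta=\binom w\lambda n^{\lambda/w}.$$

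For singletons, $\theta=1$. The fixed cost of this solution is therefore at most

$$\frac{g\theta rn}{p}+gpn+\frac{\theta^2n^2}{r}.\tag{10}$$

### 4.2. TIGHTNESS OF THE UPPER BOUNDS

In the rest of this section $g=1$. Let $c_{km}=0$ if $k=m$ or if $(k,m)$ has the form (9) for some $S,T,i,j$, and let $c_{km}=1$ otherwise. The arcs of cost zero between different hubs all go from layer 1 to layer 2, so the triangle inequality holds.

To check (P), let $k=(S\cup t_{i_0},T,1)$ and $m=(S,T\cup t_{j_0},2)$. If $d_{mj}=0$ and $j\ne j_0$, then $t_j\setminus T\subseteq t_j\cap t_{j_0}$, and hence $j\in A(T_k)$. The argument for origins is the same.

The flow $x^*$ has no transportation cost, so $v_0=0$. On the other hand $v(\mathrm H)>0$, since every cheap route visits a hub of positive fixed cost.

THEOREM 7. *For every $n\ge4$ there is an instance with $v_0=0$ and $v(\mathrm H)>0$ such that*

*(a) $v(\mathrm{CL})\ge\frac13n^{2/3}\,v(\mathrm H)$, and*

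*(b) $v(\mathrm{CL})\ge\frac13\sqrt n\,\max\{v(\mathrm{OR}),v(\mathrm{DE})\}$.*

*There is also an instance with $v_0=0$ and $v(\mathrm H)>0$ such that*

*(c) $v(\mathrm{DE})\ge\frac13\sqrt n\;v(\mathrm H)$,*

*and, by symmetry, one with the same property for (OR).*

*Proof.* Take singletons. By Lemma 6, $v(\mathrm{CL})=n^2$.

(a) With $p=n^{1/3}$ and $r=n^{2/3}$, each term of (10) equals $n^{4/3}$.

(b) Take $p=r=\sqrt n$. In both solutions below, $y_a=\sqrt n\,\mu_a$ in layer 2, at a total cost of $2n^{3/2}$.

For (DE), use $x^*$. In layer 2, $J_a=0$ and $s_a\le y_a$. A hub $k$ of layer 1 is used only by the origins in $S_k$, so $s_k=0$ and $J_k\le|S_k|\sqrt n\,\mu_k$. Let $y_k$ be this last quantity. Layer 1 then costs $\sqrt n\;\mathbb E|S|\,\mathbb E|T|=n^{3/2}$.

For (OR), send pair $(i,j)$ along the random route

$$(S\cup\{i\},\,T\cup\{j\},\,1)\ \longrightarrow\ (S,\,T\cup\{j\},\,2),$$

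which also has cost zero. The origin and the second hub now determine the first hub. Hence, in layer 2, $f_a=0$ and $I_a\le y_a$. In layer 1, $I_k=0$ and $f_k\le n\mu_k$. Let $y_k=n\mu_k$. Layer 1 then costs $n\,\mathbb E|T|=n^{3/2}$.

In both solutions,

$$y_a\le n^{3/2}\left(1-n^{-1/2}\right)^{2n}\le n^{3/2}e^{-2\sqrt n}\le1/4,$$

so they are feasible by Lemma 2(c). Thus $v(\mathrm{OR})$ and $v(\mathrm{DE})$ are at most $3n^{3/2}$.

(c) Keep only the hubs with $T=N$. Class 1 in the proof of Lemma 6 is then empty, and the other two classes use only (3) and (5). Hence $v(\mathrm{DE})\ge n^2$. With $p=1$ and $r=\sqrt n$, the flow $x^*$ uses only the remaining hubs, and (10) is at most $3n^{3/2}$. □

Theorems 5 and 7 establish the table in the Introduction. Note that in the instance of (a) and (b), facets (4) and (5) close the whole duality gap, while either group of cliques alone leaves a gap of order at least $\sqrt n$.

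### 4.3. POLYNOMIALLY MANY HUBS

The instance above has $2\cdot4^n$ hubs. Following an idea of Li and Laekhanukit (2022), this number can be reduced by representing the points as subsets of a small ground set. Here the subsets form a design, as in Nisan and Wigderson (1994).

THEOREM 8. *For every $\varepsilon>0$ there is a constant $D$ such that, for all large $n$, some instance with $q\le n^D$ satisfies $v(\mathrm Y)\ge n^{2/3-\varepsilon}\,v(\mathrm H)>0$.*

*Proof.* Let $\mathcal H$ be the binary entropy function, and choose $\kappa\in(0,1/2)$ with $2(\mathcal H(\kappa)+\kappa)<\varepsilon$. Put

$$w=\lceil\log_2n\rceil,\qquad\lambda=\lfloor\kappa w\rfloor,\qquad z=\lceil2^{3/\kappa}\rceil,\qquad U=\{1,\dots,w\}\times\{1,\dots,z\}.$$

Let the sets $t_i$ be the graphs of independent uniformly random functions from $\{1,\dots,w\}$ to $\{1,\dots,z\}$. Two of them share more than $\lambda$ elements with probability at most $2^wz^{-\kappa w}\le n^{-2}$. Hence a family with the required intersections exists.

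The instance has $q=2\cdot4^{wz}\le2(2n)^{2z}$ hubs, and $\theta\le(2n)^{\mathcal H(\kappa)+\kappa}$. With $p=n^{1/3}$ and $r=n^{2/3}$, (10) gives $v(\mathrm H)\le3\theta^2n^{4/3}$, whereas $v(\mathrm Y)=n^2$. □

Points without demand can be added to this instance, and they can copy the routes of an existing point. The largest gain therefore remains a positive power of $n$ among instances with $q=n$.

## 5. Euclidean Instances

In the usual benchmark instances, all the unit costs are derived from Euclidean distances, with a discount factor between hubs. If the dimension is not restricted, this structure does not reduce the order of the gains in the net bound.

THEOREM 9. *Let $0<\alpha<1$ and $n\ge4$. The inequalities of Theorem 7 hold, with $u$ in place of $v$ and with $u(\mathrm H)>0$, for instances with $2n$ points of the following kind: the points and the hubs lie in a Euclidean space, $b$ and $d$ are the distances, and $c$ is $\alpha$ times the distance.*

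*Proof.* Take one of the instances of Theorem 7, with layers $M_1$ and $M_2$. Make two copies $i'$ and $i''$ of each point $i$. Let the first group consist of the points $i'$ and $M_1$, and the second group of the points $i''$ and $M_2$.

Put $\Delta=3/(1-\alpha)$. Place each element $\sigma$ at $e_\sigma/\sqrt2$, where the vectors $e_\sigma$ are orthonormal. Then translate the second group by a vector of length $\sqrt{\Delta^2-1}$ orthogonal to all of them. Distances are now 1 within a group and $\Delta$ between the groups.

The configuration is affinely independent, so its Gram matrix with respect to one of its points is positive definite. Every sufficiently small perturbation of the distances is therefore Euclidean too. For a small $\eta\in(0,1]$, and for $k\in M_1$ and $m\in M_2$, set

$$\|i'-k\|=1+\eta b_{ik},\qquad\|k-m\|=\Delta+\eta c_{km}/\alpha,\qquad\|m-j''\|=1+\eta d_{mj},$$

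where $b,c,d$ are the old costs. The pairs $(i',j'')$ have demand 1, the other pairs have demand 0, and the fixed costs are $\eta F$.

For the pair $(i',j'')$, a route in $M_1\times M_2$ costs $2+\alpha\Delta+\eta C_{ijkm}$. Any other route has an access arc between the groups, and costs at least $\Delta=3+\alpha\Delta$. So the routes of net cost zero are exactly the old routes of cost zero, and all the others have net cost at least $\eta$. The counting in Lemma 6, applied to the pairs $(i',j'')$, gives the same lower bounds multiplied by $\eta$. It also follows, as before, that $u(\mathrm H)>0$.

For the upper bounds, give the routing of $(i,j)$ to all four pairs formed by a copy of $i$ and a copy of $j$. No load changes, so the solutions in the proof of Theorem 7 remain feasible. Their net costs are their old costs multiplied by $\eta$. □

Subtracting $v_0$ is essential in this proof. A polynomial gain in the bound itself is nevertheless possible when the costs between hubs are distances and the access costs are arbitrary.

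THEOREM 10. *For every $n\ge3$ there is an instance in which $c$ is a Euclidean distance and $v(\mathrm Y)\ge\frac15n^{2/7}v(\mathrm H)>0$. There is also one in which $c$ is a rectilinear distance and $v(\mathrm Y)\ge\frac15n^{2/5}v(\mathrm H)>0$. Both are in dimension $2n$, with access costs in $\{0,1\}$.*

*Proof.* Use the construction of Section 4.1 with singletons. Associate with each hub $a$ the incidence vector of $(S_a,T_a)$ in $\mathbf R^{2n}$, and let $\delta$ be the Hamming distance. In the Euclidean case take $G=n^{2/7}$, $g=G^2$ and $c=\sqrt{\delta/g}$. In the rectilinear case take $G=g=n^{2/5}$ and $c=\delta/g$.

In both cases $c_{km}<1$ implies $\delta(k,m)<g$. Hence (P) holds and $v(\mathrm Y)=n^2$.

Let $r=G$ and $p=n/(gG)\ge1$. Since $g^2G^3=n^2$, each term of (10) equals $n^2/G$. Each route (9) has $\delta\le2$ and costs at most $2/G$. Thus $v(\mathrm H)\le5n^2/G$, and $v(\mathrm H)>0$ as in Section 4.2. □

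## 6. Conclusions

Discarding routings which are not tree-shaped leaves the integer optimum unchanged, but the resulting clique facets can multiply the four-index bound by a factor of order $n^{2/3}$, and by no more. Reaching this order requires the facets of the origins and those of the destinations together. Once families (4) and (5) are present, all the other cliques contribute at most a logarithmic factor. This gives some support to algorithms which separate these two families first, as that of Marín (2005) does. These are worst-case statements, and they do not predict the gain on planar benchmark data.

Three questions have not been settled here. For symmetric costs between hubs, the largest gain in the bound itself, without subtracting $v_0$, is only shown to lie between orders $n^{2/5}$ and $n^{2/3}$. The exact exponent under the restriction $q=n$ is not determined. Finally, it would be useful to know whether the logarithm in Theorem 5(d) can be replaced by a constant.

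## References

1. Campbell, J.F. (1994), Integer programming formulations of discrete hub location problems, *European Journal of Operational Research* 72, 387–405.
2. Fernández, E. and Zerega, N. (2025), A strong formulation for multiple allocation hub location based on supermodular inequalities, arXiv:2510.25490.
3. Friggstad, Z., Könemann, J., Kun-Ko, Y., Louis, A., Shadravan, M. and Tulsiani, M. (2014), Linear programming hierarchies suffice for directed Steiner tree, *Proceedings of IPCO 2014*, 285–296.
4. Gendron, B., Khuong, P.-V. and Semet, F. (2017), Comparison of formulations for the two-level uncapacitated facility location problem with single assignment constraints, *Computers and Operations Research* 86, 86–93.
5. Goemans, M.X. (1995), Worst-case comparison of valid inequalities for the TSP, *Mathematical Programming* 69, 335–349.
6. Hamacher, H.W., Labbé, M., Nickel, S. and Sonneborn, T. (2004), Adapting polyhedral properties from facility to hub location problems, *Discrete Applied Mathematics* 145, 104–116.
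7. Li, S. and Laekhanukit, B. (2022), Polynomial integrality gap of flow LP for directed Steiner tree, *Proceedings of SODA 2022*; arXiv:2110.13350.
8. Lin, J.-H. and Vitter, J.S. (1992), ε-approximations with minimum packing constraint violation, *Proceedings of STOC 1992*, 771–782.
9. Marín, A. (2005), Uncapacitated Euclidean hub location: Strengthened formulation, new facets and a relax-and-cut algorithm, *Journal of Global Optimization* 33, 393–422.
10. Marín, A., Cánovas, L. and Landete, M. (2006), New formulations for the uncapacitated multiple allocation hub location problem, *European Journal of Operational Research* 172, 274–292.
11. Nisan, N. and Wigderson, A. (1994), Hardness vs randomness, *Journal of Computer and System Sciences* 49, 149–167.
12. Pashkovich, K., Pozzi, M. and Sanità, L. (2026), A simple path-based LP relaxation for directed Steiner tree, arXiv:2603.02825.
13. Skorin-Kapov, D., Skorin-Kapov, J. and O'Kelly, M. (1996), Tight linear programming relaxations of uncapacitated p-hub median problems, *European Journal of Operational Research* 94, 582–593.
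14. Zosin, L. and Khuller, S. (2002), On directed Steiner trees, *Proceedings of SODA 2002*, 59–63.
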